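# A SHORT PROOF OF THE CONVERGENCE ESTIMATES FOR THE CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Introduction.** Daniel [6] studied the conjugate gradient (CG) method of Hestenes and Stiefel [11] in Hilbert space, and he singled out two results as main theorems. The first [6, Theorem 1.1.2] says that the method converges for bounded invertible linear operators. Its strong form [6, Theorem 1.2.2] is the familiar estimate involving the square root of the condition number; see also [12], [15]. The second [6, Theorem 2.1.1] gives local geometric convergence for nonlinear equations whose derivative is self-adjoint, uniformly positive definite and Lipschitz continuous. We give short proofs of both.

Convergence alone, in the linear case, follows quickly from a comparison with steepest descent; the work lies in the rate. The standard proof [6], [10] starts from the orthogonality relations of the method. It then identifies the span of the directions with a Krylov space, proves optimality over that space, passes to a scalar approximation problem by the spectral theorem, and inserts a Chebyshev polynomial. Proofs without polynomials appear in [2, Theorem 5.4], [8], [13], [14], [16]. They give the right order for the number of steps, but not Daniel's estimate.

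We obtain his exact estimate directly from the orthogonality relations, without any of the four further steps. The gradients are orthogonal, so changing the sign of every other term does not change the length of a weighted sum of them. Measuring the two sums in a second norm, by the theorem of Pythagoras, gives the result. Daniel's restrictions relating his two auxiliary operators are not needed.

The ingredients have precedents. Alternating signs are a familiar device for tridiagonal matrices [19], and geometric weights recall the argument of Combes and Thomas [4]. The case of one step is close to the geometric treatment of Kantorovich's inequality in [1]. Arguing from orthogonality relations alone is in the spirit of [9]. We have not found the resulting proof in the literature.

For nonlinear equations, one lemma replaces the eight on which Daniel's proof rests. It uses the mean of the derivative over a step, a standard tool [17]. One constant in his statement lacks a factor; we restore it and show that the statement is false without it. Finally, the linear argument proves his several-step nonlinear estimate [6, Theorem 2.1.2] for steps following a restart, and an example shows that this estimate fails without restarts. The other results of [6] are not considered.

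## 1. Linear equations.

**1.0. The iteration.** In this section *$M$ is a bounded linear operator with bounded inverse on a real Hilbert space $\mathfrak H$, and $H,K$ are bounded self-adjoint operators, each bounded below by a positive multiple of $I$.* To solve $Mx=k$, put

$$h=M^{-1}k,\qquad N=M^*HM,\qquad E(x)=\langle h-x,N(h-x)\rangle .$$

*Let the spectrum of $T=KN$ lie in $[a,A]$, where $a>0$.*

We use a second inner product $(y,y')=\langle y,N^{-1}y'\rangle$, with norm $|y|$. The operator $NK=NTN^{-1}$ is self-adjoint for this inner product, and its quadratic form is $\langle y,Ky\rangle$. The assumption on the spectrum therefore says that

$$a|y|^2\le\langle y,Ky\rangle\le A|y|^2\qquad(y\in\mathfrak H). \tag{1.0.1}$$

Given any $x_0$, the CG method takes $g_0=M^*H(k-Mx_0)$, $p_0=Kg_0$, and

$$x_{j+1}=x_j+c_jp_j,\qquad g_{j+1}=g_j-c_jNp_j,\qquad p_{j+1}=Kg_{j+1}+b_jp_j,$$

$$c_j=\frac{\langle g_j,p_j\rangle}{\langle p_j,Np_j\rangle},\qquad b_j=-\frac{\langle Kg_{j+1},Np_j\rangle}{\langle p_j,Np_j\rangle}.$$

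Thus $g_j=N(h-x_j)$ and $E(x_j)=|g_j|^2$. If $g_j=0$, the iteration stops and all later iterates are taken equal to $x_j=h$. The following relations are classical [11]; we include the usual proof.

LEMMA 1.0.1. *Until it stops, the iteration is well defined, and for $i<j$,*

$$\langle g_j,p_i\rangle=\langle g_j,Kg_i\rangle=\langle p_j,Np_i\rangle=0 .$$

*Proof.* The choices of $c_j$ and $b_j$ give $\langle g_{j+1},p_j\rangle=\langle p_{j+1},Np_j\rangle=0$. Hence $\langle g_j,p_j\rangle=\langle g_j,Kg_j\rangle$, so $p_j\ne0$ and $c_j>0$ when $g_j\ne0$.

Assume the relations for $j$. For $i<j$ we have $\langle g_{j+1},p_i\rangle=\langle g_j,p_i\rangle-c_j\langle Np_j,p_i\rangle=0$. So $g_{j+1}$ is orthogonal to $p_0,\dots,p_j$, and hence to $Kg_0,\dots,Kg_j$, which are combinations of them. Finally, for $i<j$,

$$c_i\langle p_{j+1},Np_i\rangle=\langle Kg_{j+1},g_i-g_{i+1}\rangle+c_ib_j\langle p_j,Np_i\rangle=0.\qquad\blacksquare$$

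**1.1. Convergence and its rate.** Put

$$\lambda=\frac{\sqrt A-\sqrt a}{\sqrt A+\sqrt a},\qquad w_n=\frac{2\lambda^n}{1+\lambda^{2n}},\qquad q=w_1=\frac{A-a}{A+a}.$$

With $\alpha=a/A$, the number $w_n$ equals Daniel's constant $2(1-\alpha)^n/[(1+\sqrt\alpha)^{2n}+(1-\sqrt\alpha)^{2n}]$.

THEOREM 1.1.1. *Under the assumptions of §1.0, for every $x_0$ and $n\ge1$,*

$$E(x_n)\le w_n^2E(x_0)\le4\lambda^{2n}E(x_0).$$

*In particular, $x_n$ converges in norm to $h$.*

*Proof.* We may assume that $g_n\neq0$. We may also assume that $a<A$, since the case $a=A$ follows by letting $A$ decrease to $a$. For real $z\ne0$, set

$$u(z)=g_0+\sum_{0<j<n}(z^j+z^{-j})g_j+\tfrac12(z^n+z^{-n})g_n,\qquad F(z)=(1-z)^2|u(z)|^2 .$$

Replacing $z$ by $-z$ changes only the signs of the terms with odd index. The $g_j$ are $K$-orthogonal, so $\langle u,Ku\rangle$ is unchanged, and (1.0.1) gives $a|u(z)|^2\le A|u(-z)|^2$. Since $(1-\lambda)^2/(1+\lambda)^2=a/A$,

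$$F(\lambda)\le F(-\lambda). \tag{1.1.1}$$

Now let $d_j=g_j-g_{j+1}=c_jNp_j$. Comparing the coefficients of each $g_j$ shows that

$$(1-z)u(z)=\sum_{j<n}(z^{-j}-z^{j+1})d_j+\tfrac12(1+z)(z^{-n}-z^n)g_n .$$

By Lemma 1.0.1, the vectors $d_0,\dots,d_{n-1},g_n$ are mutually orthogonal for $(\cdot,\cdot)$. Their sum is $g_0$. Hence $\sum_{j<n}|d_j|^2=|g_0|^2-|g_n|^2$, and

$$F(z)=\sum_{j<n}(z^{-2j}+z^{2j+2}-2z)|d_j|^2+\tfrac14(1+z)^2(z^{-n}-z^n)^2|g_n|^2 .$$

The even powers of $z$ cancel in the difference $F(z)-F(-z)$, leaving

$$F(z)-F(-z)=z\left[(z^n+z^{-n})^2|g_n|^2-4|g_0|^2\right]. \tag{1.1.2}$$

At $z=\lambda$ the bracket is nonpositive by (1.1.1), which is the estimate. Convergence follows because $\lambda<1$ and $N$ is bounded below. $\blacksquare$

The weights $z^j+z^{-j}$ are, up to a factor, values of Chebyshev polynomials at one point, as is $1/w_n$ itself. No property of those polynomials has been used.

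The proof applies unchanged to $g_i,\dots,g_{i+n}$. Thus $E(x_{i+n})\le w_n^2E(x_i)$ for every $i$, and $n=1$ gives [6, Theorem 1.1.1] without its commutativity assumption. The first step also contains Kantorovich's inequality.

COROLLARY 1. *If $L$ is self-adjoint, $aI\le L\le AI$, and $r\ne0$, then*

$$\frac{\|r\|^4}{\langle r,Lr\rangle}\ge(1-q^2)\langle r,L^{-1}r\rangle .$$

*Proof.* Take $M=L$, $H=L^{-1}$, $K=I$ and $g_0=r$. The left side is $E(x_0)-E(x_1)$, and $E(x_0)=\langle r,L^{-1}r\rangle$. $\blacksquare$

## 2. Nonlinear equations.

**2.0. One step of the iteration.** Write $S(x,R)$ for a closed ball. We now assume that *$J$ maps $S=S(x_0,R_0)$ into $\mathfrak H$ and has a self-adjoint Fréchet derivative satisfying*

$$0<aI\le J'_x\le AI,\qquad\|J'_x-J'_y\|\le B\|x-y\|\qquad(x,y\in S).$$

The last condition follows from Daniel's assumption $\|J''_x\|\le B$. Put $r_n=-J(x_n)$ and $J_n'=J'_{x_n}$. His iteration for $J(x)=0$ is

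$$p_0=r_0,\qquad x_{n+1}=x_n+c_np_n,\qquad p_{n+1}=r_{n+1}+b_np_n, \tag{2.0.1}$$

where $c_n$ is the least positive number making $\langle r_{n+1},p_n\rangle=0$, and $b_n$ makes $\langle p_{n+1},J'_{n+1}p_n\rangle=0$. As before, the sequence is constant once $r_n=0$. These two orthogonality conditions give

$$\langle r_n,p_n\rangle=\|r_n\|^2,\qquad\langle p_n,J_n'p_n\rangle\le\langle r_n,J_n'r_n\rangle . \tag{2.0.2}$$

In particular, $\|p_n\|\ge\|r_n\|$. Following [6], define

$$\epsilon_n^2=\langle r_n,J_n'^{-1}r_n\rangle,\qquad\eta_n=\frac{B\sqrt A}{2a^2}\,\epsilon_n ,$$

so that $\sqrt a\,\epsilon_n\le\|r_n\|\le\sqrt A\,\epsilon_n$.

LEMMA 2.0.1. *If $r_n\ne0$ and $S(x_n,\sqrt A\,\epsilon_n/a)\subset S$, then $x_{n+1}$ exists in this smaller ball, and*

$$\epsilon_{n+1}^2\le(q^2+2\eta_n+\eta_n^2)\,\epsilon_n^2 .$$

*Proof.* Write $r,p,\eta$ for $r_n,p_n,\eta_n$. The function $c\mapsto\langle J(x_n+cp),p\rangle$ starts at $-\|r\|^2$ and has slope at least $a\|p\|^2$. It therefore has a first positive zero $c_n$, with

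$$\|c_np\|\le\frac{\|r\|^2}{a\|p\|}\le\frac{\sqrt A\,\epsilon_n}{a}.$$

Let $L=\int_0^1J'_{x_n+tc_np}\,dt$. Then $r_{n+1}=r-c_nLp$ exactly, so $c_n=\|r\|^2/\langle p,Lp\rangle$ and

$$\langle r_{n+1},L^{-1}r_{n+1}\rangle=\langle r,L^{-1}r\rangle-\frac{\|r\|^4}{\langle p,Lp\rangle}.$$

Both $J_n'$ and $J'_{n+1}$ lie within $\frac12B\|c_np\|\le a\eta$ of $L$, and all three operators are at least $aI$. Since inversion reverses the order of positive operators,

$$L\le(1+\eta)J_n',\qquad L^{-1}\le(1+\eta)J_n'^{-1},\qquad J_{n+1}'^{-1}\le(1+\eta)L^{-1}.$$

With (2.0.2) and Corollary 1, these give

$$\epsilon_{n+1}^2\le(1+\eta)^2\epsilon_n^2-\frac{\|r\|^4}{\langle r,J_n'r\rangle}\le\left[(1+\eta)^2-(1-q^2)\right]\epsilon_n^2.\qquad\blacksquare$$

**2.1. Local convergence.** Daniel's ratios are defined by $q_n^2=q^2+\sigma_n$, where

$$\sigma_n=(1-q^2)\frac{\eta_n}{1+\eta_n}+d\epsilon_n,\qquad d=\frac{BA^{3/2}}{a^3}\left(3+\frac A{2a}\right).$$

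We use only that $\sigma_n$ is a nondecreasing function of $\epsilon_n$, tends to zero with it, and is at least $3\eta_n$. (In fact $d\epsilon_n\ge7\eta_n$.) The theorem therefore also holds with the smaller choice $\sigma_n=3\eta_n$.

THEOREM 2.1.1. *Suppose that $q_0<1$ and that the assumptions of §2.0 hold with $R_0=\sqrt A\,\epsilon_0/[a(1-q_0)]$. Then (2.0.1) is well defined and converges to a point $x'$, which is the only zero of $J$ in $S$. The $q_n$ are nonincreasing with limit $q$, and*

$$\|x_n-x'\|\le R_0\,q_0q_1\cdots q_{n-1}.$$

*Proof.* Suppose that the first $n$ steps exist and satisfy

$$\|x_{j+1}-x_j\|\le\sqrt A\,\epsilon_j/a,\qquad\epsilon_{j+1}\le q_j\epsilon_j,\qquad q_{j+1}\le q_j .$$

Then

$$\|x_n-x_0\|+\frac{\sqrt A}{a}\epsilon_n\le\frac{\sqrt A}{a}\epsilon_0\sum_{j\le n}q_0^j\le R_0,$$

so Lemma 2.0.1 applies unless the iteration has stopped. Since $3\eta_n\le\sigma_n<1$, we have $2\eta_n+\eta_n^2\le\sigma_n$. The three inequalities thus hold for $j=n$, and so for all $j$.

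It follows that $\epsilon_n\to0$, that $q_n\to q$, and that

$$\sum_{j\ge n}\|x_{j+1}-x_j\|\le\frac{\sqrt A\,\epsilon_n}{a(1-q_0)}\le R_0\,q_0\cdots q_{n-1}.$$

This gives the limit $x'$ and the estimate. Also $J(x')=0$, because $r_n\to0$. There is no other zero in $S$, since $\langle J(x)-J(y),x-y\rangle\ge a\|x-y\|^2$. $\blacksquare$

*Remark.* In [6, Lemma 2.1.5], $d$ is printed without the factor $A^{3/2}$, although the last line of the proof there produces it through $\|r_n\|^3\le A^{3/2}\epsilon_n^3$. The theorem is false with the printed constant.

To see this, replace $J$ by $tJ$. The iterates, $q$ and $\eta_n$ are unchanged, while the printed $d\epsilon_n$ is multiplied by $t^{-3/2}$. For large $t$, the condition $q_0<1$ would therefore hold for any $J$ obeying the bounds of §2.0 on the whole space. Now take $J(s,s')=(\phi(s),\psi(s'))$ on $\mathbb R^2$, where $\phi,\psi$ are smooth, have positive derivatives, are affine near $\pm\infty$, and satisfy

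$$\phi(0)=\psi(0)=-1,\quad\phi'(0)=\psi'(0)=1,\quad\phi(1)=-\psi(1)=\tfrac12,\quad\phi'(1)=\psi'(1)=\tfrac18 .$$

From $x_0=0$ we get $x_1=(1,1)$ and $\epsilon_1^2=2\epsilon_0^2$. Hence $q_1>q_0$, contrary to the asserted monotonicity.

**2.2. Several steps; restarting.** The two main theorems are now proved. It remains to consider [6, Theorem 2.1.2], which asserts that $\epsilon_{n+m}^2\le(w_m^2+o(1))\epsilon_n^2$ for each fixed $m$. Its proof assumes that $p_n=r_n$, that is, that the iteration is restarted at $x_n$. Daniel later published a correction [7], which we have not been able to consult; for restarted methods see also [3].

Restarts preserve (2.0.2), so Theorem 2.1.1 remains true when they are allowed.

THEOREM 2.2.1. *Under the assumptions of Theorem 2.1.1, suppose that $p_n=r_n$ and that no further restart occurs before $x_{n+m}$. Then*

$$\epsilon_{n+m}^2\le(w_m^2+C\epsilon_n)\epsilon_n^2,$$

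*where $C$ depends only on $a,A,B,m$.*

*Proof.* We may assume that $r_{n+m}\ne0$, which forces $a<A$. We may also form $p_{n+m}$ without a restart. Write $\epsilon=\epsilon_n$ and $N=J_n'$, and let $n\le j<n+m$.

By (2.0.2), $\|r_j\|^2\le\|p_j\|^2\le(A/a)\|r_j\|^2$. Also $\|r_{j+1}\|^2\le(A/a)\|r_j\|^2$, since $\epsilon_{j+1}\le\epsilon_j$. Hence

$$a/A^2\le c_j\le1/a,\qquad|b_j|\le(A/a)^{3/2}.$$

All residuals and directions in these $m$ steps are $O(\epsilon)$, and $J'_x=N+O(\epsilon)$ along them. Therefore

$$r_{j+1}=r_j-c_jNp_j+O(\epsilon^2),\qquad\langle r_{j+1},p_j\rangle=0,\qquad\langle p_{j+1},Np_j\rangle=O(\epsilon^3).$$

The induction in Lemma 1.0.1, with $K=I$, uses only these relations, $p_n=r_n$, and $p_{j+1}=r_{j+1}+b_jp_j$. Its multipliers $c_j,1/c_j,b_j$ are bounded, so its conclusions hold up to $O(\epsilon^3)$.

The same is then true of (1.1.1) and (1.1.2), formed from $r_n,\dots,r_{n+m}$ at $z=\lambda$, because the weights depend only on $a,A,m$. Thus $|r_{n+m}|^2\le w_m^2\epsilon^2+O(\epsilon^3)$. Finally, $\epsilon_{n+m}^2=|r_{n+m}|^2+O(\epsilon^3)$. $\blacksquare$

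The restart cannot be dispensed with. The example below adapts the idea of Crowder and Wolfe [5] (see also [18]) that a nonstandard first direction can keep CG on a self-similar orbit.

PROPOSITION 2.2.1. *There are a smooth $J$ on $\mathbb R^4$ and a point $x_0$ satisfying the assumptions of Theorem 2.1.1 for which the unrestarted iteration has $\epsilon_{n+1}=\rho\,\epsilon_n>0$ for all $n\ge1$, with $\rho^3>w_3$.*

*Proof.* Identify $\mathbb R^4$ with $\mathbb C^2$. For small $\delta>0$, put

$$\Lambda=\operatorname{diag}(1,-1),\qquad L=I+\delta\Lambda,\qquad\rho=\delta/\sqrt{2-\delta^2},\qquad c=1+\rho^2 .$$

Choose $z_\pm$ with modulus $\rho$ and real part $\mp\rho^2/\delta=\mp c\delta/2$. Then $|1-z_\pm|^2=c(1\pm\delta)$. The vectors

$$\hat r_n=\delta\,(z_+^n,z_-^n),\qquad\hat p_n=\delta\left(\frac{z_+^n}{1-\bar z_+},\frac{z_-^n}{1-\bar z_-}\right)$$

satisfy $\hat r_{n+1}=\hat r_n-cL\hat p_n$ and $\hat p_{n+1}=\hat r_{n+1}+\rho^2\hat p_n$. Both $\langle\hat r_{n+1},\hat p_n\rangle$ and $\langle\hat p_{n+1},L\hat p_n\rangle$ vanish, since in each the two coordinates contribute $\mp\delta^3\rho^{2n}/2$. So the points $y_n=-L^{-1}\hat r_n$ follow the CG recurrences for $Lx=0$.

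We now arrange to enter this orbit from a standard start. Fix a smooth $\theta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\chi(x)=\theta(\log\|x\|/\log R)$. The Hessian of $G(x)=\frac12\chi(x)\langle x,\Lambda x\rangle$ is $\chi\Lambda+O(1/\log R)$, so we can fix $R$ large enough that its norm is at most $1.05$. Let $J$ be the gradient of

$$\tfrac12\|x\|^2+\delta G(x)-(1-\chi(x))\langle x,y_1\rangle .$$

Since $y_1=O(\delta^2)$, the bounds of §2.0 hold everywhere for small $\delta$, with $a=1-1.1\delta$, $A=1+1.1\delta$ and $B=O(\delta)$. Moreover, $J(x)=Lx$ for $\|x\|<1$, and $J(x)=x-y_1$ for $\|x\|>R$.

Start at $x_0=y_1-2R\,\hat p_0/\|\hat p_0\|$. Then $\epsilon_0=2R$, so $q_0^2=O(\delta)$, which is less than $1$ for small $\delta$. The residual $r_0$ is a positive multiple of $\hat p_0$. Since $c_n$ and $b_n$ are determined by their orthogonality conditions, induction gives $x_n=y_n$ and $p_n=\hat p_n$ for $n\ge1$. Hence $\epsilon_{n+1}=\rho\,\epsilon_n$. As $\delta\to0$,

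$$\rho^3/\delta^3\to2^{-3/2}>0.35,\qquad w_3/\delta^3\to2(0.55)^3<0.34.\qquad\blacksquare$$
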